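# A SHORT PROOF OF HROUDA'S THEOREM, IN CORRECTED FORM, ON PARAMETRIC RIGHT-HAND SIDES IN MIXED INTEGER LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

When the right-hand side of a mixed integer linear programming (MILP) problem moves along a segment, the optimal value may jump and the best integer vector may change many times. A method that follows the segment from left to right must therefore be shown to reach its end. This is not evident if infinitely many integer vectors are available.

Hrouda [7] built such a method, the algorithm ΠPB, on the decomposition of Benders [3]. His main result, Theorem 8.1, says that it divides the parameter interval into finitely many parts, on each of which one integer vector is within ε of the optimum and has a linear value. The hypotheses are that the integer vectors form a bounded set or the data are rational, that at each point some ε-suboptimal vector remains feasible a little further to the right, and that only finitely many of them do not.

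The proof in [7] supposes that the points visited by the algorithm accumulate, and refutes this by a case analysis along nested subsequences. It uses two further assertions on sequences (Lemmas 7.1 and 7.2) and a theory of the auxiliary problems (Lemma 5.1, Theorems 5.1 and 5.2), which rests on Meyer's existence theorem [1]. We know of no other proof. Among related works, Blair and Jeroslow [4] describe the piecewise polyhedral structure of the optimal value, and [9], [5] give different algorithms for constructing it, finite under boundedness assumptions. Surveys are [6] and [8].

In the present proof, one finite set Γ containing every point the algorithm can visit is written down in advance. Its finiteness shows both that the auxiliary minima are attained and that the parameter moves only finitely often. No limits, subsequences or existence theorems for MILP are needed. Two textbook facts of linear programming are the only results quoted.

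Two ingredients are taken from [7]. Hrouda clears denominators to separate consecutive terms of his subsequences (Lemma 7.1 and formula (8.10)); we do it once, for all integer vectors together. The two counting arguments at a fixed value of the parameter are also his.

The printed theorem is not true verbatim, for two reasons.

a) The vector valid on the $i$-th interval is $y_{p_i-1}$, not $y_{p_i}$. This is a misprint: the proof and the numerical example in [7] use the right vector.

b) One step of the algorithm chooses an ε-suboptimal vector of a problem from which some vectors have been deleted. The proof in [7] takes this vector to be ε-suboptimal for the whole problem too. We call such a choice *proper*. A proper choice is always available, but improper ones can make the algorithm cycle.

Under Hrouda's hypotheses we prove the theorem, with the index corrected, for every realization of the algorithm that makes at most finitely many improper choices. All other realizations are infinite, so the result covers every case in which the assertion can hold. Section 4 has an example for each of a) and b).

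## 1. PROBLEM $P(\theta)$

Fix real numbers $\varepsilon>0$ and $\theta_0<\theta^*$, and a nonempty set $Y$ of integer vectors. The problem $P(\theta)$ is

$$\max_{x,y}\{cx+dy \mid Ax+By=b+\theta h,\ x\ge 0,\ y\in Y\}.$$

Replacing $Y$ by a subset $Y'$ gives the problem $P_{Y'}(\theta)$. With $\sup\emptyset=-\infty$, put

$$q(y,\theta)=b+\theta h-By,\qquad \varphi(y,\theta)=dy+\sup\{cx\mid Ax=q(y,\theta),\ x\ge0\}.$$

**Definition 1.1.** *A vector $\bar y\in Y'$ is ε-suboptimal for $P_{Y'}(\theta)$ if $\varphi(\bar y,\theta)$ is finite and $\varphi(y,\theta)<\varphi(\bar y,\theta)+\varepsilon$ for all $y\in Y'$. A vector $y$ expires at $\hat\theta$ if $\varphi(y,\theta)=-\infty$ for all $\theta>\hat\theta$.*

The following three assumptions are in force throughout.

**Assumption 1.1.** *Either $Y$ is bounded, or $A,B,c,d$ are rational.*

**Assumption 1.2.** *For each $\hat\theta\in[\theta_0,\theta^*)$, some ε-suboptimal vector of $P(\hat\theta)$ does not expire at $\hat\theta$.*

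**Assumption 1.3.** *For each $\hat\theta\in[\theta_0,\theta^*)$, only finitely many ε-suboptimal vectors of $P(\hat\theta)$ expire at $\hat\theta$.*

They follow at once from Assumptions 5.2, 7.1 and 8.1 of [7], respectively. In the rational case, [7] also requires that $h$ be rational and that $Y$ consist of all nonnegative integer vectors; we need neither.

Let $U=\{u\mid uA\ge c\}$. We quote two facts from [2], Chapters 7 and 10.

1. *Duality.* If $\sup\{cx\mid Ax=q,\ x\ge0\}$ is finite for one vector $q$, then $U\neq\emptyset$, and for every $q$ this supremum equals $\inf\{uq\mid u\in U\}$, possibly $-\infty$.
2. *Finite generation.* A nonempty polyhedron is the sum of the convex hull of finitely many points and the cone generated by finitely many vectors. For a rational polyhedron all these generators can be taken rational.

By Assumption 1.2 the first fact applies. Write

$$U=\operatorname{conv}\{u^{(i)}\mid i\in G\}+\operatorname{cone}\{v^{(j)}\mid j\in H\}$$

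with $G,H$ finite, $G\ne\emptyset$, and the generators rational if $A,c$ are. Put

$$f_i(y,\theta)=dy+u^{(i)}q(y,\theta),\qquad g_j(y,\theta)=v^{(j)}q(y,\theta),$$

$$D(y)=\{\theta\mid g_j(y,\theta)\ge0\ \ (j\in H)\}.$$

Minimizing $u\,q(y,\theta)$ over $U$ gives the formula underlying the Benders method:

$$\varphi(y,\theta)=\begin{cases}\min_{i\in G}f_i(y,\theta)&\text{if }\theta\in D(y),\\ -\infty&\text{otherwise.}\end{cases}\tag{1.1}$$

If nonempty, $D(y)$ is a closed interval on which $\varphi(y,\cdot)$ is piecewise linear with finitely many corners. As in [7], linear functions may have a constant term. The *critical points* of $y$ are these corners and the two ends of $D(y)$, which may be infinite.

## 2. THE SET Γ AND THE AUXILIARY PROBLEM $\tilde T_\varepsilon$

Let $\mathcal L$ be the family of the following linear functions of $\theta$:

$$0,\qquad g_j(y,\cdot),\qquad f_i(y,\cdot),\qquad f_i(y,\cdot)+\varepsilon\qquad(i\in G,\ j\in H,\ y\in Y).$$

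**Definition 2.1.** *A crossing point is a number at which two members of $\mathcal L$ with different slopes agree. The set $\Gamma$ consists of $\theta_0$, $\theta^*$ and all crossing points between them.*

**Lemma 2.1.** *The set $\Gamma$ is finite.*

Proof. There are a finite set $F$ of pairs of real numbers and an integer $N\ge1$ such that every member of $\mathcal L$ has the form

$$\alpha\theta+\gamma+k/N,\qquad(\alpha,\gamma)\in F,\quad k\text{ an integer}.\tag{2.1}$$

If $Y$ is bounded, this holds because $\mathcal L$ is finite. In the rational case, $y$ enters only through the terms $(d-u^{(i)}B)y$ and $-v^{(j)}By$, and we take for $N$ a common denominator of their coefficients.

By (2.1), every crossing point has the form

$$\frac{\gamma'-\gamma+k/N}{\alpha-\alpha'},\qquad(\alpha,\gamma),(\alpha',\gamma')\in F,\quad\alpha\ne\alpha',\quad k\text{ an integer}.$$

These numbers form finitely many arithmetic progressions, each with finitely many terms in $[\theta_0,\theta^*]$. Q.E.D.

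Suppose that $\bar y\in Y$, $\hat\theta\in D(\bar y)$, $\hat\theta<\theta^*$, and $\bar y$ does not expire at $\hat\theta$. Then the right end of $D(\bar y)$ exceeds $\hat\theta$, so $\bar y$ has a least critical point $\theta^1>\hat\theta$. Put

$$\theta'=\min\{\theta^1,\theta^*\}.\tag{2.2}$$

Thus $\hat\theta<\theta'$ and $[\hat\theta,\theta']\subseteq D(\bar y)$. The problem $\tilde T_\varepsilon(\hat\theta,\theta',\bar y)$ asks where $\bar y$ is first beaten by ε:

$$\min_{y,\theta}\{\theta\mid\varphi(y,\theta)\ge\varphi(\bar y,\theta)+\varepsilon,\ y\in Y,\ \theta\in[\hat\theta,\theta')\}.\tag{2.3}$$

By (1.1), the inequality in (2.3) is equivalent to

$$f_i(y,\theta)\ge\varphi(\bar y,\theta)+\varepsilon\ \ (i\in G),\qquad g_j(y,\theta)\ge0\ \ (j\in H).\tag{2.4}$$

This is the form in which [7] defines the problem, for one particular system of generators. The equations $w^{(j)}q=0$ appearing there correspond to pairs of generators $\pm w^{(j)}$.

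**Lemma 2.2.** *In this situation let $\hat\theta\in\Gamma$. Then $\theta'\in\Gamma$ and $\varphi(\bar y,\cdot)$ is linear on $[\hat\theta,\theta']$. If (2.3) is feasible, its minimum is attained and belongs to $\Gamma$.*

Proof. A finite end of $D(\bar y)$ is a zero of a nonconstant $g_j(\bar y,\cdot)$. At a corner, two functions $f_i(\bar y,\cdot)$ with different slopes agree. Both are crossing points, so $\theta'\in\Gamma$. There is no corner in $(\hat\theta,\theta')$, so $\varphi(\bar y,\cdot)$ coincides on $[\hat\theta,\theta']$ with a single function $f_l(\bar y,\cdot)$.

Substitute this function in (2.4) and fix $y\in Y$. Each of the finitely many inequalities now compares two members of $\mathcal L$. It therefore holds everywhere, nowhere, or on a closed half-line ending at a crossing point. Hence, if any $\theta\in[\hat\theta,\theta')$ is feasible with this $y$, there is a least such $\theta$, and it is $\hat\theta$ or a crossing point. As $y$ varies, these least values stay in the finite set $\Gamma$, so one of them is the smallest. Q.E.D.

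## 3. ALGORITHM ΠPB

In our notation, the algorithm of [7], Section 8, reads as follows.

**Step (O).** Start at $(\mathrm A_0)$ with $S_0=\emptyset$.

**Step $(\mathrm A_p)$.** Choose as $y_p$ an ε-suboptimal vector of $P_{Y-S_p}(\theta_p)$. Continue at $(\mathrm B_p)$.

**Step $(\mathrm B_p)$.** If $y_p$ expires at $\theta_p$, set $\theta_{p+1}=\theta_p$ and $S_{p+1}=S_p\cup\{y_p\}$, and continue at $(\mathrm A_{p+1})$. Otherwise let $\theta'_p$ be the point (2.2) for $\bar y=y_p$, $\hat\theta=\theta_p$, set $S_{p+1}=\emptyset$, and continue at $(\mathrm C_p)$.

**Step $(\mathrm C_p)$.** If $\tilde T_\varepsilon(\theta_p,\theta'_p,y_p)$ is feasible, let $(y_{p+1},\theta_{p+1})$ be any of its optimal solutions. If it is infeasible, let $(y_{p+1},\theta_{p+1})=(y_p,\theta'_p)$. Continue at $(\mathrm E_p)$ if $\theta_{p+1}=\theta^*$, and at $(\mathrm B_{p+1})$ otherwise.

**Step $(\mathrm E_p)$.** End with $r=p+1$.

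In [7] the test in $(\mathrm B_p)$ asks whether $\theta'_p$ fails to exist, that is, whether no critical point lies to the right of $\theta_p$. This is the same test. The point $+\infty$ counts as critical when it is an end of $D(y_p)$, as in Definition 4.2 and Section 10 of [7].

A choice in $(\mathrm A_p)$ is *proper* if $y_p$ is also ε-suboptimal for $P(\theta_p)$. For a realization that ends, put $p_0=0$ and let $p_1<\dots<p_s$ be the indices $p$ with $\theta_{p-1}<\theta_p$.

**Theorem 3.1.** *Let $\varepsilon>0$ and let Assumptions 1.1–1.3 hold. Whatever choices have been made, the next step of the algorithm can be carried out, and in every step $(\mathrm A_p)$ a proper choice is available. If all choices are proper, or all but finitely many, the algorithm ends. In that case:*

1. *$\theta_0=\theta_{p_0}<\theta_{p_1}<\dots<\theta_{p_s}=\theta^*$ and $p_s=r$;*
2. *the vector $y_{p_i-1}$ is ε-suboptimal for $P(\theta)$ whenever $\theta\in[\theta_{p_{i-1}},\theta_{p_i})$, $i=1,\dots,s$;*
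3. *the function $\varphi(y_{p_i-1},\cdot)$ is linear on that interval.*

Proof. (a) *The steps can be carried out.* By construction, every vector in $S_p$ expires at $\theta_p$. So for $\theta_p\in[\theta_0,\theta^*)$, the vector supplied by Assumption 1.2 lies outside $S_p$. It is a permitted and proper choice in $(\mathrm A_p)$.

We claim that on entering $(\mathrm B_p)$,

$$\theta_p\in\Gamma\cap D(y_p),\qquad\theta_p<\theta^*.\tag{3.1}$$

Any vector chosen in $(\mathrm A_p)$ has a finite value at $\theta_p$. This gives (3.1) for $p=0$, and carries it from $p$ to $p+1$ when $y_p$ expires at $\theta_p$. If $y_p$ does not expire, Lemma 2.2 shows that $(\mathrm C_p)$ can be carried out and that $\theta_{p+1}\in\Gamma$. In both of its branches $\varphi(y_{p+1},\theta_{p+1})$ is finite, and the algorithm goes on only if $\theta_{p+1}<\theta^*$. This proves (3.1) by induction.

(b) *The algorithm ends.* Suppose that a realization with finitely many improper choices is infinite. The sequence $\theta_p$ is nondecreasing and lies in the finite set $\Gamma$. So from some index on, $\theta_p$ equals a constant $\hat\theta<\theta^*$ and all choices are proper. For each $p$ beyond that index, one of two things happens:

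(α) The vector $y_p$ expires at $\hat\theta$. Then $S_{p+1}=S_p\cup\{y_p\}$, and $y_{p+1}$ is an ε-suboptimal vector of $P(\hat\theta)$ outside $S_{p+1}$.

(β) Step $(\mathrm C_p)$ is performed. Since $\theta_{p+1}=\hat\theta<\theta'_p$, its problem is feasible, and $\varphi(y_{p+1},\hat\theta)\ge\varphi(y_p,\hat\theta)+\varepsilon$.

By Assumption 1.2, $\varphi(\cdot,\hat\theta)$ is bounded above on $Y$, so (β) cannot occur for all these $p$. Let (α) occur at $p$. Then $y_{p+1}$ is ε-suboptimal, which excludes (β) at $p+1$. By induction, (α) occurs at every later index. Thus $y_{p+1},y_{p+2},\dots$ are distinct ε-suboptimal vectors of $P(\hat\theta)$, all expiring at $\hat\theta$. This contradicts Assumption 1.3.

(c) *The output is correct.* The algorithm ends with $\theta_{r-1}<\theta_r=\theta^*$, which gives assertion 1. For $p=p_i-1$ we have $\theta_{p_{i-1}}=\theta_p<\theta_{p+1}=\theta_{p_i}$, so $(\mathrm C_p)$ was performed. By the definition of $\theta_{p+1}$, no $y\in Y$ satisfies $\varphi(y,\theta)\ge\varphi(y_p,\theta)+\varepsilon$ at a point of $[\theta_p,\theta_{p+1})$. This interval lies in $[\theta_p,\theta'_p]$, where $\varphi(y_p,\cdot)$ is finite and, by Lemma 2.2, linear. Assertions 2 and 3 follow. Q.E.D.

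**Remark 3.1.** A choice in $(\mathrm A_p)$ is automatically proper if $S_p=\emptyset$. It is also proper if $P_{Y-S_p}(\theta_p)$ is solved to optimality, because $Y-S_p$ contains an ε-suboptimal vector of $P(\theta_p)$. The optimum exists: the finite values $\varphi(y,\theta_p)$ are bounded above and, by (1.1) and (2.1), lie in finitely many arithmetic progressions.

**Remark 3.2.** As in Theorem 8.1 of [7], solving the problem in $(\mathrm A_p)$ or $(\mathrm C_p)$ counts as one step. The proof does not depend on the numerical method used for it.

## 4. EXAMPLES

Both examples have scalar variables $x,y$ and a finite set $Y$, so Assumptions 5.2 and 8.1 of [7] hold. In each, Assumption 7.1 of [7] is immediate from the formula for $\varphi$.

**1. The index.** Take $\theta_0=0$, $\theta^*=2$, $\varepsilon=1/2$ and the problem

$$\max\{y\mid x+y=\theta,\ x\ge0,\ y\in\{0,1\}\}.$$

Here $\varphi(y,\theta)=y$ for $\theta\ge y$, and $\varphi(y,\theta)=-\infty$ otherwise. The algorithm produces $y_0=0$ and then $(y_1,\theta_1)=(1,1)$, so $p_1=1$. On $[0,1)$ the vector $y_{p_1-1}=0$ is optimal, whereas $y_{p_1}=1$ is infeasible.

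**2. Improper choices.** Take $\theta_0=0$, $\theta^*=1$, $\varepsilon=3/2$ and the problem

$$\max\{y\mid x+y=2-\theta,\ x\ge0,\ y\in\{0,1,2\}\}.$$

Here $\varphi(y,\theta)=y$ for $\theta\le2-y$, and $\varphi(y,\theta)=-\infty$ otherwise. The vector $1$ is ε-suboptimal on all of $[0,1]$.

Choose $y_0=2$. It expires at $0$, so $S_1=\{2\}$. Step $(\mathrm A_1)$ permits $y_1=0$, since $1<0+\varepsilon$. This choice is improper, since $2\ge0+\varepsilon$. The vector $0$ does not expire at $0$, so $S_2=\emptyset$, and $(\mathrm C_1)$ returns $(y_2,\theta_2)=(2,0)$. Thus $(y_2,\theta_2,S_2)=(y_0,\theta_0,S_0)$, and the cycle can be repeated forever. With the proper choice $y_1=1$, the algorithm ends at $(\mathrm E_1)$.

## References

a) *linear programming, existence of optima:*

[1] *Meyer, R. R.:* On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming 7 (1974), 223–235.

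[2] *Schrijver, A.:* Theory of Linear and Integer Programming. Wiley, Chichester 1986.

b) *decomposition:*

[3] *Benders, J. F.:* Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4 (1962), 238–252.

c) *parametric problems, value functions:*

[4] *Blair, C. E., Jeroslow, R. G.:* The value function of a mixed integer program: I. Discrete Mathematics 19 (1977), 121–138.

[5] *Fallah, S., Ralphs, T. K., Boland, N. L.:* On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785.

[6] *Geoffrion, A. M., Nauss, R.:* Parametric and postoptimality analysis in integer linear programming. Management Science 23 (1977), No 5, 453–466.

[7] *Hrouda, J.:* The Benders method and parametrization of the right-hand sides in the mixed integer linear programming problem. Aplikace matematiky 21 (1976), No 5, 327–364.

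[8] *Nemesch, L., Ruzika, S., Thielen, C., Wittmann, A.:* A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544.

[9] *Ralphs, T. K., Hassanzadeh, A.:* On the value function of a mixed integer linear optimization problem and an algorithm for its construction. COR@L Technical Report 14T-004, Lehigh University, 2014.

## Summary

Hrouda's algorithm ΠPB computes ε-suboptimal integer vectors of a MILP problem along a segment of right-hand sides. We give a short proof of its finiteness and correctness under his hypotheses: the integer set is bounded or the data are rational, and at each point some ε-suboptimal vector stays feasible to the right while only finitely many do not. The proof confines the algorithm to a finite set of crossing points of linear functions. We correct an index in the original statement and make explicit a condition used in the original proof: the vectors chosen from the restricted problems must, with finitely many exceptions, be ε-suboptimal for the whole problem. This condition can always be met and cannot be omitted.
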